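# A Short Convergence Proof for an Adaptive Trust Region Method Based on Simple Conic Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the global convergence theorem of Zhou and Zhang for their nonmonotone adaptive trust region method with simple conic models. One formula for the trial step replaces the case analysis of the predicted reduction, and a one-sided first-order inequality replaces the second-order expansions. The objective function is assumed continuously differentiable with a bounded level set, and the horizon vectors are assumed bounded. The method then either stops at a stationary point or generates gradients that tend to zero.

**Keywords** Trust region method · Simple conic model · Nonmonotone technique · Global convergence

**Mathematics Subject Classification (2010)** 65K05 · 90C30

## 1 Introduction

We are concerned with the problem

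$$\min_{x\in R^n} f(x), \tag{1.1}$$

in which $f$ has a continuous gradient on $R^n$. At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The norm is Euclidean.

Conic models were introduced by Davidon [2]. They are quadratic in the scaled step $d/(1+h_k^Td)$, where $h_k$ is the horizon vector. Zhou and Zhang [14] took a scalar matrix as the model Hessian. They combined this model with the nonmonotone rule of Gu and Mo [5], a variant of that of Zhang and Hager [12], and with an adaptive radius in the manner of Sang and Sun [10]. A method of the same type was studied in [13], and conic models are used to choose gradient stepsizes in [6].

The main theorem of [14], Theorem 4.5 there, states that $\liminf_{k\to\infty}\|g_k\|=0$ if the initial level set is bounded, $f$ is twice continuously differentiable on it, and $\{h_k\}$ is bounded. Its proof estimates the predicted reduction in three cases and compares second-order expansions of the model and of $f$. Zhu, Ni and Dang [15] use similar expansions, and the summability of the radii, for a monotone conic method. Rieussec and Bastin [9] give a short general argument for monotone methods with quadratic models and Lipschitz gradients. It takes a lower bound on the radius as a hypothesis, and obtaining such a bound is the main task here.

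We prove the theorem of [14] from the beginning, with three simplifications.

1. The trial step is always $-g_k/\nu$, where $\nu$ is the larger of two explicit numbers. The predicted reduction then takes one line to compute.
2. The algorithm needs only a lower bound on the reduction ratio. We obtain it by discarding the quadratic term of the model, so no expansion of the model and no Hessian of $f$ is required.
3. This bound is uniform in $k$. It therefore gives both the finiteness of the inner cycle and global convergence.

Second derivatives thus disappear from the hypotheses. The proof also settles a point passed over between (4.18) and (4.20) of [14]: the accepted radius may be smaller than the one proposed by the adaptive rule.

The remaining ideas are classical. The plan of showing that the radii must tend to zero and yet cannot, using only first derivatives, goes back to Powell [7]. The passage from $\liminf$ to $\lim$ is due to Thomas [11]; see also [1, Theorem 6.4.6]. The descent of the averaged function value is used as in [3, 5, 14].

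Section 2 states the algorithm, Section 3 computes its trial step, and Section 4 proves convergence. Section 5 concludes.

## 2 The Algorithm

The simple conic model at $x_k$ is

$$\phi_k(d)=f_k+\frac{g_k^Td}{1+h_k^Td}+\frac{\gamma_k\|d\|^2}{2(1+h_k^Td)^2},\qquad \gamma_k>0. \tag{2.1}$$

It is used on balls $\|d\|\le\Delta$ with $\|h_k\|\Delta<1$, on which $1+h_k^Td>0$. Given a reference value $R_k$, define

$$\mathrm{Pred}_k(d)=\phi_k(0)-\phi_k(d),\qquad \rho_k(d)=\frac{R_k-f(x_k+d)}{\mathrm{Pred}_k(d)}. \tag{2.2}$$

The following is Algorithm 1 of [14], including the safeguard in Remark 2.1(2) of that paper. We write $\widehat\Delta_k$ for the proposed radius and $\Delta_k$ for the accepted one.

**Algorithm 1**

**Step 0.** Choose $x_0$, positive numbers $\widehat\Delta_0,\Delta_{\max},\epsilon,\theta$, and constants $0<\mu<\mu_1<\mu_2<1$, $0<c_1<1<c_2$, $0<\alpha<1$, $0\le\eta_{\min}\le\eta_{\max}<1$. Put $\lambda_0=\gamma_0=1$, $h_0=0$, $R_0=f_0$, $k=0$.

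**Step 1.** Stop if $g_k=0$.

**Step 2.** Put $\Delta=\widehat\Delta_k$ if $\|h_k\|\widehat\Delta_k<1$, and $\Delta=\alpha/\|h_k\|$ otherwise.

**Step 3** (inner cycle). Compute the trial step $d$ for the radius $\Delta$ by (3.1) below. If $\rho_k(d)<\mu$, replace $\Delta$ by $c_1\Delta$ and repeat this step.

**Step 4.** Put $\Delta_k=\Delta$, $d_k=d$, $\rho_k=\rho_k(d)$ and $x_{k+1}=x_k+d_k$. Choose $\eta_{k+1}\in[\eta_{\min},\eta_{\max}]$ and put
$$R_{k+1}=\eta_{k+1}R_k+(1-\eta_{k+1})f_{k+1}.$$

**Step 5.** Compute $h_{k+1}$ and $\gamma_{k+1}$. If $\gamma_{k+1}\notin(\epsilon,1/\epsilon)$, reset it to $\theta$.

**Step 6.** Put
$$\lambda_{k+1}=\begin{cases}c_1\lambda_k,&\rho_k<\mu_1,\\ \lambda_k,&\mu_1\le\rho_k\le\mu_2,\\ c_2\lambda_k,&\rho_k>\mu_2,\end{cases}$$
$$\widehat\Delta_{k+1}=\min\left\{\Delta_{\max},\ \lambda_{k+1}\|g_{k+1}\|\max\left\{\frac1{\gamma_{k+1}},\frac1{\gamma_{k+1}+h_{k+1}^Tg_{k+1}}\right\}\right\}.$$
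Increase $k$ by one and return to Step 1.

**Remark 2.1** (1) In [14], Step 5 uses interpolation formulas. We do not need them, because our proofs apply to any rule that keeps $\{h_k\}$ bounded.

(2) If the last denominator in Step 6 vanishes, that fraction may be omitted or read as $+\infty$. The choice does not affect the proofs.

(3) For all $k$ we have $\min\{1,\theta,\epsilon\}\le\gamma_k\le\Gamma:=\max\{1,\theta,1/\epsilon\}$. Every radius tried in Step 3 satisfies $\|h_k\|\Delta<1$ and $\Delta\le D:=\max\{\widehat\Delta_0,\Delta_{\max}\}$.

## 3 The Trial Step of the Simple Conic Subproblem

Algorithm 2 of [14] minimizes $\phi_k$ approximately over $\|d\|\le\Delta$ by taking

$$d=\begin{cases}-\dfrac{g_k}{\gamma_k+h_k^Tg_k},&\text{if this vector is defined and has norm at most }\Delta,\\[2ex] -\dfrac{\Delta}{\|g_k\|}g_k,&\text{otherwise.}\end{cases} \tag{3.1}$$

**Lemma 3.1** *If $g_k\ne0$ and $\|h_k\|\Delta<1$, then the step (3.1) is*

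$$d=-\frac{g_k}{\nu},\qquad \nu=\max\left\{\gamma_k+h_k^Tg_k,\ \frac{\|g_k\|}{\Delta}\right\}, \tag{3.2}$$

*and*

$$\mathrm{Pred}_k(d)\ge\frac{\|g_k\|^2\Delta}{2\gamma_k\Delta+4\|g_k\|}. \tag{3.3}$$

*Proof* We omit the index $k$. The first line of (3.1) applies exactly when $|\gamma+h^Tg|\ge\|g\|/\Delta$. Since $\gamma>0$ and $|h^Tg|<\|g\|/\Delta$, the absolute value in this test can be dropped, which gives (3.2). The number $b=\nu-h^Tg$ satisfies $\gamma\le b\le\gamma+2\|g\|/\Delta$, and $d/(1+h^Td)=-g/b$. Hence

$$\mathrm{Pred}(d)=\frac{\|g\|^2}{b}\left(1-\frac{\gamma}{2b}\right)\ge\frac{\|g\|^2}{2b}\ge\frac{\|g\|^2}{2\gamma+4\|g\|/\Delta}.\qquad\square$$

## 4 Convergence Analysis

The following assumption is in force throughout this section.

**Assumption 4.1** (i) The function $f$ is continuously differentiable on $R^n$, and $L(x_0)=\{x\mid f(x)\le f_0\}$ is bounded.

(ii) There is $M>0$ with $\|h_k\|\le M$ for all $k$.

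By (i), $L(x_0)$ is compact. Since $\nabla f$ is uniformly continuous on compact sets,

$$\omega(t):=\sup\{\|\nabla f(y)-\nabla f(x)\|\mid x\in L(x_0),\ \|y-x\|\le t\}\to0\quad\text{as }t\to0.$$

By (ii) and Steps 2 and 6, the first radius tried at an iteration $k\ge1$ is at least

$$\min\{\lambda_k\|g_k\|/\Gamma,\ \Delta_{\max},\ \alpha/M\}. \tag{4.1}$$

**Lemma 4.2** *Every iterate satisfies $f_k\le R_k\le f_0$, and so lies in $L(x_0)$. Moreover, $\sum_k\mathrm{Pred}_k(d_k)<\infty$.*

*Proof* An accepted step has $R_k-f_{k+1}\ge\mu\,\mathrm{Pred}_k(d_k)>0$. Step 4 therefore gives

$$f_{k+1}\le R_{k+1}\le R_k-(1-\eta_{\max})\mu\,\mathrm{Pred}_k(d_k).$$

The first claim follows because $R_0=f_0$. The second follows by summation, because $R_k\ge\min_{L(x_0)}f$. $\square$

**Lemma 4.3** *For each $\tau>0$ there are $c,r>0$ with the following property. If $\|g_k\|\ge\tau$ and $d$ is a trial step at $x_k$ with radius $\Delta$, then $\mathrm{Pred}_k(d)\ge c\Delta$. If also $\Delta\le r$, then $\rho_k(d)\ge\mu_1$.*

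*Proof* By (3.3) we may take $c=\tau^2/(2\Gamma D+4\tau)$. Discarding the quadratic term in (2.1) gives $-g_k^Td\ge(1+h_k^Td)\,\mathrm{Pred}_k(d)$. By $R_k\ge f_k$ and the mean value theorem,

$$R_k-f(x_k+d)\ge-g_k^Td-\omega(\Delta)\Delta\ge(1-M\Delta)\,\mathrm{Pred}_k(d)-\omega(\Delta)\Delta.$$

Dividing by $\mathrm{Pred}_k(d)\ge c\Delta$, we obtain

$$\rho_k(d)\ge1-M\Delta-\omega(\Delta)/c. \tag{4.2}$$

The right-hand side does not depend on $k$ and tends to $1$ as $\Delta\to0$. $\square$

**Theorem 4.4** *Under Assumption 4.1, every inner cycle of Algorithm 1 is finite. Either the algorithm stops with $g_k=0$, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Since $\mu<\mu_1$, Lemma 4.3 with $\tau=\|g_k\|$ shows that the inner cycle ends.

If the remaining claim fails, the algorithm runs forever with $\|g_k\|\ge\tau$ for all $k$ and some $\tau>0$. Take $c$ and $r$ from Lemma 4.3. By Lemma 4.2, $c\Delta_k\le\mathrm{Pred}_k(d_k)\to0$, so $\Delta_k\le c_1r$ for all large $k$. For these $k$, Lemma 4.3 has two consequences.

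- We have $\rho_k\ge\mu_1$, so $\lambda_{k+1}\ge\lambda_k$. Hence $\lambda_*:=\inf_j\lambda_j>0$.
- No trial step is rejected, since the last rejected radius would be $\Delta_k/c_1\le r$.

Thus $\Delta_k$ is the first radius tried, and (4.1) gives $\Delta_k\ge\min\{\lambda_*\tau/\Gamma,\Delta_{\max},\alpha/M\}$ for all large $k$. This contradicts $\Delta_k\to0$. $\square$

This completes the proof of the main theorem of [14]. The same lemmas give a stronger conclusion.

**Corollary 4.5** *Under Assumption 4.1, if Algorithm 1 does not stop, then $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* Fix $\tau>0$, and let $s_k$ be the sum of $\Delta_j$ over all $j\ge k$ with $\|g_j\|\ge\tau$. Lemmas 4.2 and 4.3 give $s_k\to0$. By Theorem 4.4 there is a first index $l\ge k$ with $\|g_l\|<\tau$. Then $\|x_l-x_k\|\le s_k$, so $\|g_k\|\le\tau+\omega(s_k)$. Hence $\limsup_k\|g_k\|\le\tau$, and $\tau$ was arbitrary. $\square$

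**Remark 4.6** So far this section has used only two properties of the trial step, namely $\|d\|\le\Delta$ and (3.3). Theorem 4.4 and Corollary 4.5 therefore also hold if Step 3 minimizes $\phi_k$ exactly over the ball.

Formula (3.2) also gives a direct proof of the local result [14, Theorem 4.6], for which that paper refers to [8]. Its hypothesis is a condition of Dennis–Moré type [4].

**Theorem 4.7** *Let Assumption 4.1 hold, and let Algorithm 1, with the steps (3.1), generate an infinite sequence $x_k\to x^*$. Suppose that $f$ is twice continuously differentiable near $x^*$, that $H=\nabla^2f(x^*)$ is positive definite, and that $\|(\gamma_kI-H)d_k\|=o(\|d_k\|)$. Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof* We have $g_k\to\nabla f(x^*)=0$, and so $h_k^Tg_k\to0$. By (3.2), every trial step $d=-g_k/\nu$ at $x_k$ is parallel to $d_k$ and has $\nu\ge\gamma_k-o(1)$. Hence $\|d\|=O(\|g_k\|)$ and $\|(\gamma_kI-H)d\|=o(\|d\|)$. These estimates and the next are uniform over the trial steps at $x_k$.

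By Taylor's theorem, both $f_k-f(x_k+d)$ and $\mathrm{Pred}_k(d)$ have the form

$$-g_k^Td-\tfrac12\gamma_k\|d\|^2+o(\|d\|^2)=\left(\nu-\tfrac12\gamma_k+o(1)\right)\|d\|^2.$$

As $\nu-\frac12\gamma_k$ is bounded away from zero for large $k$, and $R_k\ge f_k$, we obtain $\rho_k(d)\ge1-o(1)$. Eventually, then, the first trial step is accepted with $\rho_k>\mu_2$. Therefore $\lambda_k\to\infty$, and (4.1) gives $\|g_k\|/\Delta_k\to0$.

By (3.2), $g_k=-(\gamma_k+h_k^Tg_k)d_k$ for all large $k$. Consequently

$$g_{k+1}=g_k+Hd_k+o(\|d_k\|)=(H-\gamma_kI)d_k-(h_k^Tg_k)d_k+o(\|d_k\|)=o(\|g_k\|).$$

Since $H$ is nonsingular, $\|g_k\|$ lies between two positive multiples of $\|x_k-x^*\|$ for large $k$. The claim follows. $\square$

The smoothness required in Theorem 4.7 follows from the assumptions of [14], because $f(x^*)\le R_1<f_0$ places $x^*$ in the interior of $L(x_0)$.

## 5 Conclusions

Global convergence of the method of [14] rests on the step formula (3.2) and the first-order inequality (4.2). For a continuously differentiable objective with a bounded initial level set and bounded horizon vectors, they show that the method is well defined and that its gradients vanish at a finite iteration or tend to zero. Second derivatives are needed only in the proof of the local rate.
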